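# A Short Proof of Epigraphical Convergence for Smoothed Single-Leader Multi-Follower Games with Uniquely Solvable Convex Followers

Claude

*Autonomous unpublished manuscript*

**Abstract** Borges, Sagastizábal and Solodov smooth a single-leader multi-follower game by adding a logarithmic barrier and a Tikhonov term to each follower's convex problem. Their main theorem states that, if the followers' solutions are unique and one of three boundedness hypotheses holds, the smoothed objectives of the leader converge epigraphically over compact sets of prices. We give a short, self-contained proof. A sublevel set of the smoothed problem is convex, contains a point close to the exact solution, and misses a small sphere around that solution, so it lies inside the sphere. No multipliers, derivatives or value functions are involved. We keep convexity and uniqueness for the followers, the Slater condition and linear independence of the equality constraints. The boundedness hypotheses are not needed, continuous data suffice, and the barrier and Tikhonov weights need only tend to zero.

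**Keywords** Bilevel optimization · Epigraphical convergence · Logarithmic barrier · Tikhonov regularization · Parametric convex programming

## 1 Introduction and motivation

In the hierarchical problems studied in [2], a leader announces a price $p\in\Pi\subset\mathbb R^q$, and each agent $a$ in a finite set $\mathcal A$ responds with the unique solution of a convex program,

$$x_a(p)=\arg\min_x\{f_a(x,p): B_a(p)x=b_a(p),\ g_a(x,p)\le 0\}. \tag{1}$$

The leader minimizes $v(p):=F(x_{\mathcal A}(p))$ over $\Pi$, where $x_{\mathcal A}(p)$ collects the responses and $F$ is continuous. Walrasian equilibrium problems have this form, with $F$ measuring the imbalance of the market.

Since the responses may be nonsmooth, the decomposition method of [2, Algorithm 7] replaces them at iteration $k$ by

$$x_a^k(p)\in\operatorname*{Arg\,min}_x\Big\{f_a(x,p)-\varepsilon_k\sum_i\log(-g_{ai}(x,p))+\frac{\varepsilon_k\mu_k}{2}\|x\|^2: B_a(p)x=b_a(p)\Big\}, \tag{2}$$

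where $\varepsilon_k\searrow0$ and $\mu_k\ge0$ is bounded. The method is justified by [2, Theorem 8]: the functions $v_k(p):=F(x^k_{\mathcal A}(p))$ converge epigraphically to $v$ over a compact set $K\subset\Pi$. That theorem assumes smooth data, the Slater condition, linearly independent rows of $B_a(p)$, and one of the following:

- uniformly bounded feasible sets;
- locally bounded selections of the solution mappings, with $\liminf\mu_k>0$;
- locally bounded selections, with smoothed solutions that exist and are locally bounded as $\varepsilon\searrow0$.

The proof in [2] goes through the agents' value functions. It imports from [3] an estimate of the smoothed optimal value, an estimate of the norm of the smoothed solution, and the smoothness of the smoothed value function. It deduces that the exact value function is continuous, being a uniform limit. It then bounds the smoothed solutions in each of the three cases and identifies their accumulation points.

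The proof below uses none of these steps. It evaluates the objective of (2) on a sphere around the exact response and at one point inside the sphere, and convexity does the rest. Existence, boundedness and convergence of the smoothed solutions come out together, so the three cases disappear. Smoothness of the data is relaxed to continuity, and boundedness of $\mu_k$ to $\varepsilon_k\mu_k\to0$.

The ingredients are classical. Comparison with a strictly feasible point near the solution belongs to the barrier theory of Fiacco and McCormick [4]. For stability of solutions of parametric programs without smoothing, see Hogan [6]. Trapping the minimizer of a convex function inside a sphere is the device of Hjort and Pollard [5, Lemma 2]. Their lemma requires uniform approximation on a ball, which fails here because the smoothed objective is infinite outside a set that moves with $p$. We use instead a continuous lower estimate. It combines the improvement function of constrained optimization (see, e.g., [9]) with the inequality $\log s\le s$, which is also used for barriers in [1]. Our contribution is the direct proof assembled from these ideas, and the resulting removal of hypotheses.

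Other approaches are available. One could first prove epigraphical convergence of the agents' objectives and then invoke the general theory of level-boundedness and convergence of minimizers [8, 7.32 and 7.33]. That theory also exploits connectedness of sublevel sets; our argument needs neither it nor the preliminary step. Jiang, Li, Hong and Zhang [7, Section 3.2] give error bounds for barrier smoothing, based on the duality gap, for followers that are strongly convex or are linear programs with compact feasible sets. Solla and Royset [10] analyze a different regularization, built on Moreau envelopes.

Section 2 fixes the terminology, and Sect. 3 contains the proof. Section 4 shows that the same argument covers the scenario-wise decomposition of [2]. Section 5 comments on the scope of the results.

## 2 Background material

Norms are Euclidean. A minimizer of an extended-valued function is always understood to have finite value.

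We say that functions $v_k:\mathbb R^q\to\mathbb R\cup\{+\infty\}$ *converge epigraphically to $v$ over $K$* if, for each $p\in K$,

$$\liminf_k v_k(p_k)\ge v(p)\quad\text{for every sequence }p_k\to p\text{ in }\mathbb R^q, \tag{3}$$

$$\limsup_k v_k(p_k)\le v(p)\quad\text{for some sequence }p_k\to p\text{ in }K. \tag{4}$$

These conditions imply the usual sequential conditions [8, Proposition 7.2] at the points of $K$, whether the sequences there are taken in $K$ or in $\mathbb R^q$. If $K$ is closed, they also imply epigraphical convergence on $\mathbb R^q$ of the functions redefined as $+\infty$ outside $K$.

The only facts about compactness that we need are elementary. On a nonempty compact set, a continuous function is uniformly continuous, and a lower semicontinuous function attains its infimum.

## 3 Convergence of the smoothing technique

### 3.1 The smoothed problems

We first consider a single agent and omit the index $a$:

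$$\min_{x\in\mathbb R^n}\{f(x,p): B(p)x=b(p),\ g_i(x,p)\le0\ \text{ for } i=1,\dots,m\}. \tag{5}$$

A point is *strictly feasible* for $p$ if it satisfies the equalities, and all the inequalities strictly.

**Assumption 1** The functions $f,g_1,\dots,g_m:\mathbb R^n\times\mathbb R^q\to\mathbb R$ are continuous, and convex in $x$. The mappings $B$ and $b$ are continuous.

We call a parameter $p$ *regular* if the rows of $B(p)$ are linearly independent, a strictly feasible point exists, and (5) has exactly one solution $x(p)$.

For $\varepsilon>0$ and $\mu\ge0$, let

$$\Phi^{\varepsilon,\mu}(x,p):=f(x,p)-\varepsilon\sum_{i=1}^m\log(-g_i(x,p))+\frac{\varepsilon\mu}{2}\|x\|^2 \tag{6}$$

if $x$ is strictly feasible for $p$, and $\Phi^{\varepsilon,\mu}(x,p):=+\infty$ otherwise. To include (5) itself, let $\Phi^{0,\mu}(\cdot,p)$ equal $f(\cdot,p)$ on the feasible set and $+\infty$ elsewhere.

All these functions are convex and lower semicontinuous in $x$. Indeed, the equalities define a closed convex set, and $t\mapsto-\log(-t)$, extended by $+\infty$ for $t\ge0$, is convex, nondecreasing and lower semicontinuous.

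The parameters are only required to satisfy

$$\varepsilon_k\ge0,\qquad \mu_k\ge0,\qquad \varepsilon_k\to0,\qquad \varepsilon_k\mu_k\to0. \tag{7}$$

### 3.2 Continuity of the smoothed solutions

**Theorem 2** (Convergence of smoothed solutions). *Let Assumption 1 and (7) hold, let $\bar p$ be regular, and let $p_k\to\bar p$. For every $r>0$ and all sufficiently large $k$, the function $\Phi_k:=\Phi^{\varepsilon_k,\mu_k}(\cdot,p_k)$ has a minimizer, and all its minimizers lie within distance $r$ of $\bar x:=x(\bar p)$.*

*Proof* Subtracting a constant from $f$, assume that $f(\bar x,\bar p)=0$. Let $S:=\{x:\|x-\bar x\|=r\}$.

*Values on the sphere.* Consider the continuous function

$$R(x,p,\varepsilon):=\max\Big\{f(x,p)+\varepsilon\sum_{i=1}^m g_i(x,p),\ \ g_1(x,p),\dots,g_m(x,p),\ \ \|B(p)x-b(p)\|\Big\}.$$

If $R(x,\bar p,0)\le0$, then $x$ solves (5) at $\bar p$, so $x=\bar x$. Hence $\delta:=\frac12\min_S R(\cdot,\bar p,0)$ is positive. For all large $k$,

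$$\delta<R(x,p_k,\varepsilon_k)\le\max\{\Phi_k(x),0\}\qquad\text{for all }x\in S. \tag{8}$$

The first inequality follows from uniform continuity of $R$ on compact sets. The second holds because $\Phi_k$ is finite only at feasible points, and $t\le-\log(-t)$ for $t<0$. Thus $\Phi_k>\delta$ on $S$.

*A smaller value inside.* By convexity, all points other than $\bar x$ on a segment from $\bar x$ to a strictly feasible point are strictly feasible for $\bar p$. We can therefore fix a strictly feasible $y$ with $\|y-\bar x\|<r$ and $f(y,\bar p)<\delta$. Write $B_k:=B(p_k)$. Since $B_kB_k^\top$ tends to an invertible matrix, for large $k$ we may set

$$y_k:=y+B_k^\top(B_kB_k^\top)^{-1}\big(b(p_k)-B_ky\big),$$

with $y_k:=y$ if there are no equalities. Then $B_ky_k=b(p_k)$ and $y_k\to y$, so $g_i(y_k,p_k)\to g_i(y,\bar p)<0$ for each $i$. By (7), $\Phi_k(y_k)\to f(y,\bar p)<\delta$.

*Conclusion.* For large $k$, the closed convex set $\{x:\Phi_k(x)\le\delta\}$ misses $S$ and contains the point $y_k$, which is inside $S$. It therefore lies inside $S$, and is nonempty and compact. So $\Phi_k$ attains its infimum, and does so only in this set. □

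**Remark 1** At a regular parameter, Theorem 2 shows that both the exact solutions (take $\varepsilon_k=0$) and the smoothed solutions are locally bounded. These are the properties assumed in conditions (11) and (12) of [2].

**Remark 2** The proof accommodates two variations.

(a) In (6), the logarithms may carry fixed weights $w_i>0$, and $\|x\|^2$ may be replaced by a fixed positive definite quadratic form. One only replaces $\sum_i g_i$ by $\sum_i w_ig_i$ in $R$.

(b) It suffices that $f$ be defined, continuous and convex in $x$ on $X\times\mathbb R^q$, where $X$ is a closed convex set containing all the feasible sets, such as the nonnegative orthant in a consumer's problem. One defines $\delta$ and proves (8) on $S\cap X$, with any $\delta>0$ if this set is empty. On the rest of $S$ we have $\Phi_k=+\infty$.

The next examples show that neither the last condition in (7) nor uniqueness can be dropped from Theorem 2.

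**Example 1** For $f(x,p)=\frac12(x-1)^2$ without constraints, the smoothed solution is $1/(1+\varepsilon_k\mu_k)$. It tends to the exact solution if and only if $\varepsilon_k\mu_k\to0$.

**Example 2** (Compare [7, Example 3.1].) For $\min\{px:-1\le x\le1\}$ and $\mu=0$, the smoothed solution satisfies $p(1-x^2)+2\varepsilon x=0$. It equals $0$ when $p=0$ and $1-\sqrt2$ when $p=\varepsilon$. Hence it has no limit as $(p,\varepsilon)\to(0,0)$.

### 3.3 Convergence of the decomposition across agents

We return to the game, with $\varepsilon_k>0$. Whenever (2) is solvable, let $x_a^k(p)$ be any of its solutions. Set $v_k(p):=F(x^k_{\mathcal A}(p))$ if $p\in\Pi$ and (2) is solvable for every agent, and $v_k(p):=+\infty$ otherwise.

**Theorem 3** (Epigraphical convergence). *Let $F$ be continuous and let (7) hold. Suppose that each problem (1) satisfies Assumption 1, and that every point of $K\subset\Pi$ is regular for every agent. Then*

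$$v_k(p_k)\to v(p)\qquad\text{whenever } p_k\in\Pi \text{ and } p_k\to p\in K, \tag{9}$$

*and $v_k$ converges epigraphically to $v$ over $K$.*

*Proof* Let $p_k\to p\in K$, with $p_k\in\mathbb R^q$. By Theorem 2, applied to each of the finitely many agents, $x^k_{\mathcal A}(p_k)$ exists for large $k$ and tends to $x_{\mathcal A}(p)$. Hence $F(x^k_{\mathcal A}(p_k))\to v(p)$. This gives (9), and also (3), because $v_k=+\infty$ outside $\Pi$. The constant sequence $p_k=p$ gives (4). □

**Remark 3** Theorem 3 contains all three cases of [2, Theorem 8]. Assumption 2 of [2], together with the standing hypothesis there that the responses (1) are unique, gives our Assumption 1 and regularity on $K$. The parameters in [2] satisfy (7), since $\varepsilon_k\searrow0$ and $\mu_k$ is bounded.

Continuity of $F$ is implicit in [2], where the algorithm differentiates the leader's objective, and it cannot be omitted. For the agent $\min\{x:0\le x\le1\}$, with $F(0)=0$ and $F=1$ elsewhere, one has $v=0$ and $v_k=1$ on $\Pi$.

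For compact $K$, the conclusion can be strengthened.

**Corollary 1** (Uniform convergence and minimizers). *Under the hypotheses of Theorem 3, let $K$ be nonempty and compact. Then $v$ is continuous on $K$, and $v_k\to v$ uniformly on $K$. If $p_k\in K$ and $v_k(p_k)\le\inf_Kv_k+\eta_k$ with $\eta_k\to0$, then every accumulation point of $\{p_k\}$ minimizes $v$ over $K$.*

*Proof* Theorem 2 with $\varepsilon_k=0$ gives continuity of $v$ on $K$. If the convergence were not uniform, there would be $\eta>0$, indices $k_j\to\infty$ and points $p'_j\to p$ in $K$ with $|v_{k_j}(p'_j)-v(p'_j)|\ge\eta$. But $v(p'_j)\to v(p)$ by continuity, and $v_{k_j}(p'_j)\to v(p)$ by (9) for the parameters $(\varepsilon_{k_j},\mu_{k_j})$, a contradiction. The last assertion follows from

$$v(p_k)\le\min_Kv+\eta_k+2\sup_K|v_k-v|. \qquad\square$$

## 4 Decomposition across scenarios

In [2, Section 5.3], an agent solves a two-stage problem with a finite set $\mathcal S$ of scenarios:

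$$\begin{aligned}\min\quad& f^0(x^0,p)+\frac1{|\mathcal S|}\sum_{s\in\mathcal S}f^s(x^s,p)\\ \text{s.t.}\quad& B^0(p)x^0=b^0(p),\quad g^0(x^0,p)\le0,\\ & B^s(p)x^s+C^s(p)x^0=b^s(p),\quad g^s(x^s,p)+h^s(x^0,p)\le0\quad\text{for }s\in\mathcal S.\end{aligned} \tag{10}$$

Given $\varepsilon,\mu>0$, let $\Psi^0(x^0,p)$ be the function (6) built from the first-stage data. Let $\Psi^s(x^s,x^0,p)$ be the one built from the data of scenario $s$, with $x^s$ as the variable. The nested smoothing first chooses $x^0$ to minimize

$$\Psi^0(x^0,p)+\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\inf_{x^s}\Psi^s(x^s,x^0,p), \tag{11}$$

and then chooses each $x^s$ to minimize $\Psi^s(\cdot,x^0,p)$. In [2], its convergence is obtained by a separate chain of estimates, for fixed $\mu>0$ and uniformly bounded feasible sets. It also follows directly from Sect. 3.2.

**Corollary 2** (Convergence of the nested smoothing). *Suppose that (10), viewed as an instance of (5) in all its variables, satisfies Assumption 1, and that $\bar p$ is regular for it. Let $p_k\to\bar p$, and let $\varepsilon_k,\mu_k>0$ satisfy (7). Then the nested smoothing at $(p_k,\varepsilon_k,\mu_k)$ is well defined for large $k$, and its output tends to the solution of (10) at $\bar p$.*

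*Proof* Let $\Psi:=\Psi^0+|\mathcal S|^{-1}\sum_s\Psi^s$. For fixed $x^0$, this function is separable in the variables $x^s$. Each $\Psi^s(\cdot,x^0,p)$ is lower semicontinuous and strongly convex, so it is identically $+\infty$ or has a minimizer. Thus (11) is the infimum of $\Psi$ over the second-stage variables, and the outputs of the nested smoothing are exactly the minimizers of $\Psi$. Since $\Psi$ is the function (6) for problem (10), weighted as in Remark 2(a), Theorem 2 applies. □

## 5 Concluding remarks

Each hypothesis has a visible role in the proof of Theorem 2. Uniqueness gives the lower bound on the sphere. The Slater and rank conditions give a better point inside it. Convexity prevents the sublevel set from having a second component outside, which is why no boundedness assumption is required.

Like [2, Theorem 8], Theorem 3 concerns the approximation of the leader's objective. It gives no rate, and makes no assertion about limits of stationary points computed by a local solver. Differentiability of the smoothed responses, which the algorithm uses to compute gradients, and the Lipschitz properties of value functions are separate results of [2, 3]. They are neither used nor reproved here.
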